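# The Decision Problem for Possibilistic Resolution in Monadic and Terminological Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Possibilistic entailment is decidable in every fragment of first-order logic in which classical entailment is decidable. We ask whether the same holds for refutability by possibilistic resolution, a calculus that can use only one ground instance of a possibility-valued clause. The answer is negative for monadic logic and for $\mathcal{ALCIN}$, the terminological logic with inverse roles and number restrictions.

It remains negative when many instances are allowed. In both logics there is an $\varepsilon>0$ such that, among inconsistent knowledge bases of size $n$, those needing one instance are recursively inseparable from those needing more than $2^{2^{\varepsilon n}}$. This is optimal up to the constant, since $2^{2^{O(n)}}$ instances always suffice for an inconsistent clause form. We also determine the quantifier prefixes, without equality and function symbols, for which refutability is decidable, and we show that it is EXPSPACE-complete for $\mathcal{ALCN}$. Terminological axioms are taken in a flat normal form, with numbers written in unary.

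## 1 Introduction

Possibilistic logic represents uncertain knowledge by first-order formulas that carry a lower bound on their necessity or on their possibility. Its standard calculus is possibilistic resolution [11]. Hollunder [8] objected that this calculus need not terminate on decidable fragments, and he replaced it by a reduction to classical entailment. This gave a decision procedure for a possibilistic version of the terminological logic $\mathcal{ALCN}$.

In classical logic, non-termination of resolution on such fragments is a matter of strategy. Suitable refinements decide the monadic class [10] and expressive terminological logics [9]. A footnote in [8] leaves open whether this approach carries over to the possibilistic case. Decidability of entailment does not settle the matter, because possibilistic resolution is incomplete for first-order possibility-valued clauses (cf. [4]). For example,

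$$\{(P(x),\Pi 1),\ (\neg P(a)\vee\neg P(b),\mathrm N1)\}$$

is inconsistent to degree $\Pi1$ but has no refutation. The contradiction needs two instances of the first clause, and the calculus can use only one.

We therefore ask whether one can decide *what possibilistic resolution refutes*, and, if not, how many instances a calculus must be granted before it can be made to terminate.

For monadic logic, and for $\mathcal{ALCN}$ with inverse roles, the answer is doubly exponentially many. A terminating procedure that accepts everything refuted by possibilistic resolution must also accept knowledge bases that need more than $2^{2^{\varepsilon n}}$ instances. With a larger constant in the exponent, the bound covers every inconsistent clause form. Thus the problem stays undecidable until, up to this constant, the calculus becomes complete. For $\mathcal{ALCN}$ itself, in normal form, refutability is decidable. It is EXPSPACE-complete, whereas the entailment relation that it approximates is in EXPTIME.

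Several earlier results are close to ours.

- Plotkin [14] related derivations that use a clause once to single instances of that clause. Proposition 2.1 is a weighted form of his observation.
- Anantharaman, Narendran, and Rusinowitch [1] proved that universality is undecidable for Charatonik's dag automata [3]. A run of such an automaton interprets monadic predicates on shared subterms, so the case of exactly one instance in monadic logic is essentially their theorem.
- Eiter and Šimkus [5] showed that cautious open queries are EXPSPACE-complete for a class of equality-free programs with unary function symbols, which they related to conformant planning [7]. Our EXPSPACE lower bound follows this pattern.
- Voda and Komara [17] proved that, with equality, the existence of a Herbrand disjunction of a given size is undecidable. They bound the instances of *all* clauses, which gives a decidable problem in the absence of equality.

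To our knowledge, the doubly exponential gap with its matching bound, the classification of prefixes, the undecidability for inverse roles, and the decision procedure in the presence of number restrictions are new.

Section 2 describes what possibilistic resolution refutes. Section 3 treats monadic logic and prefix classes, and Section 4 treats terminological logics.

## 2 Possibilistic Resolution

A *knowledge base* $\Phi$ is a finite set of pairs $(p,\mathrm N\alpha)$ and $(p,\Pi\alpha)$, where $p$ is a closed formula and $\alpha\in(0,1]$ is rational. Its *size* is its number of symbol occurrences. Weights of the same kind are ordered numerically, and every $\mathrm N\alpha$ lies above every $\Pi\beta$. As in [8], let

$$\Phi^\gamma=\{p\mid (p,\mathrm N\alpha)\in\Phi,\ \alpha>\gamma\}.$$

Entailment reduces to computing the inconsistency degree $\mathit{Incons}(\Phi)$ [11]. The only semantic fact we need is Theorem 3.4 of [8], applied to a contradictory formula:

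> $\mathit{Incons}(\Phi)\ge\Pi\alpha$ iff $\Phi^0$ is unsatisfiable, or $\Phi^{1-\beta}\cup\{q\}$ is unsatisfiable for some $(q,\Pi\beta)\in\Phi$ with $\beta\ge\alpha$.

To obtain the *clause form* of a prenex formula, replace each existential variable by a new function symbol applied to the preceding universal variables, and put the matrix into conjunctive normal form. Each clause inherits the weight of the formula. If equality occurs, its axioms are added with weight $\mathrm N1$. Ground terms are built from the symbols of the clause form, with one constant added if there is none.

Clauses are sets of literals, and resolution includes factoring. Possibilistic resolution assigns a weight to a resolvent as follows.

- Parents with weights $\mathrm N\alpha$ and $\mathrm N\alpha'$ give $\mathrm N\min\{\alpha,\alpha'\}$.
- Parents with weights $\mathrm N\alpha$ and $\Pi\beta$ give $\Pi\beta$ if $\alpha+\beta>1$.
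- All other combinations give the uninformative weight $\Pi0$.

We call $\Phi$ *$\alpha$-refutable* if the empty clause can be derived from its clause form with weight at least $\Pi\alpha$. The *refutability problem* is to decide this, given $\Phi$ and $\alpha$.

For a clause set $S$ and a clause $c$, let $\mu(S,c)$ be the least number of ground instances of $c$ that are unsatisfiable together with $S$, or $\infty$ if there is no such number. For $\Phi$ in clause form, the *multiplicity* $\mu_\alpha(\Phi)$ is $0$ if $\Phi^0$ is unsatisfiable. Otherwise it is

$$\mu_\alpha(\Phi)=\min\{\mu(\Phi^{1-\beta},c)\mid(c,\Pi\beta)\in\Phi,\ \beta\ge\alpha\},$$

where $\min\emptyset=\infty$. The multiplicity of any other knowledge base is that of its clause form.

**Proposition 2.1** *Let $\Phi$ be in clause form. Then*

1. *$\mathit{Incons}(\Phi)\ge\Pi\alpha$ iff $\mu_\alpha(\Phi)<\infty$;*
2. *$\Phi$ is $\alpha$-refutable iff $\mu_\alpha(\Phi)\le1$.*

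*Proof.* The first claim follows from the quoted theorem and Herbrand's theorem.

A necessity-valued empty clause is derivable iff $\Phi^0$ is unsatisfiable. So assume that $\Phi^0$ is satisfiable, fix $\beta\ge\alpha$, and put $S=\Phi^{1-\beta}$. The clauses derivable with necessity above $1-\beta$ are exactly those classically derivable from $S$.

A derived clause of weight $\Pi\beta$ comes from one input clause $(c,\Pi\beta)$ by successive resolutions with consequences of $S$. Each ground instance of a resolvent follows from one ground instance of each parent. By induction, each ground instance of the derived clause follows from $S$ and one ground instance of $c$. For the empty clause this gives $\mu(S,c)\le1$.

Conversely, let $(c,\Pi\beta)\in\Phi$, and let $c\theta$ be a ground instance that is unsatisfiable with $S$. Then $S$ entails the complement $\bar L$ of every $L\in c\theta$. By the subsumption theorem [13], every non-tautological clause entailed by $S$ contains an instance of a clause derivable from $S$. Since $S$ is satisfiable, some derivable clause $c_L$ has $\{\bar L\}$ as an instance.

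Suppose that $(c',\Pi\beta)$ has been derived and $L\in c'\tau\subseteq c\theta$. Resolve the literals of $c'$ that $\tau$ maps to $L$ against all literals of $c_L$. The resolvent has weight $\Pi\beta$ and has $c'\tau\setminus\{L\}$ as an instance. Starting from $c$ and repeating this step, we reach the empty clause. □

## 3 Monadic Logic and Prefix Classes

In this section formulas are prenex and contain neither equality nor function symbols, although their clause forms contain Skolem functions. A knowledge base is *monadic* if all its predicates are unary. The *type* of an element of a structure is the set of unary predicates that it satisfies.

### 3.1 The number of instances

We begin with the upper bound.

**Lemma 3.1** *If $\Phi$ is monadic of size $n$ and $\mu_\alpha(\Phi)$ is finite, then $\mu_\alpha(\Phi)\le2^{2^{4n}}$.*

*Proof.* Call a ground term *small* if it has at most $r=2^n$ distinct subterms. Such a term is described by a list of $r$ entries, each consisting of a function symbol and at most $n$ pointers into the list. There are at most $n$ function symbols, and a clause has at most $n$ variables. Hence a clause has at most

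$$(nr^n)^{rn}\le 2^{2n^32^n}\le2^{2^{4n}}$$

instances by small terms.

Let $S$ and $c$ come from the clause form of $\Phi$, and let $M$ satisfy $S$ and all these instances of $c$. It suffices to find a model of $S\cup\{c\}$.

Build a set $T$ of terms, starting from the empty set. As long as some term $f(t_1,\dots,t_m)$ with $m\ge0$ and all $t_i\in T$ has a type in $M$ that no member of $T$ has, add it to $T$. The final set is closed under subterms and has at most $r$ elements, so its members are small.

Define $M'$ on $T$ by keeping the types and letting $f^{M'}(t_1,\dots,t_m)$ be the member of $T$ that has the type of $f(t_1,\dots,t_m)$. Every atom of the clause form has the shape $B(x)$ or $B(f(x_1,\dots,x_m))$. Under an assignment into $T$, it therefore has the same truth value in $M'$ as the corresponding ground atom has in $M$. Thus $M'\models S\cup\{c\}$. □

For the lower bound we use Post's correspondence problem for seven pairs $(u_i,v_i)$ of words over $\{a,b\}$, which is undecidable [12]. The idea is that an unconstrained predicate $P$ can test terms for identity: $P(s)\leftrightarrow P(t)$ holds in all models only if $s$ and $t$ are the same term. A random choice of $P$ detects a difference with probability $1/2$, and a counter enforces exponentially many repetitions of the test.

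**Lemma 3.2** *There is a constant $\kappa$ with the following property. From an instance of Post's problem with seven pairs one can compute a number $\ell\ge3$ and a monadic knowledge base $\Phi$ of size at most $\kappa\ell$ such that*

- *$\mu_1(\Phi)=1$ if the instance has a solution, and*
- *$\mu_1(\Phi)\ge2^{2^{\ell-1}}$ otherwise.*

*All prefixes in $\Phi$ are subsequences of $\forall\forall\exists$. One formula, a clause, has weight $\Pi1$, and the others have weight $\mathrm N1$.*

*Proof.* The predicates are

- $P,J,K,G,L,R,L',R'$;
- counter bits $X_0,\dots,X_\ell$ and carry bits $C_1,\dots,C_\ell$;
- $H_w$ and $P_w$ for each nonempty suffix $w$ of some $u_i$ or $v_i$.

For the empty word $w$, read $H_w$ as *true* and $P_w$ as $P$. Read $C_0$ as *true*. The carry bits are defined by

$$\forall x\bigwedge_{j=1}^{\ell}\bigl(C_j(x)\leftrightarrow C_{j-1}(x)\wedge X_{j-1}(x)\bigr).$$

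The Skolem symbols will be a constant $e$, unary symbols $a,b,d$, and binary symbols $p_1,\dots,p_7,g$. Each such symbol $f$ arises from one sentence

$$\forall\bar x\,\exists z\bigwedge_B\bigl(B(z)\leftrightarrow\delta_{f,B}\bigr),$$

where $\bar x$ is empty, $x$, or $x,y$ according to the arity of $f$, and $B$ ranges over all predicates except $P$ and the $C_j$. The table lists the formulas $\delta_{f,B}$ in the form $B:=\delta_{f,B}$. Those not listed are *false*.

| $z$ | definitions |
|---|---|
| $e$ | $K:=\mathit{true}$; $\ L:=P(z)$; $\ R:=P(z)$ |
| $\sigma(x)$, $\sigma\in\{a,b\}$ | $H_{\sigma w}:=H_w(x)$; $\ P_{\sigma w}:=P_w(x)$ |
| $p_i(x,y)$ | $J:=H_{u_i}(x)\wedge H_{v_i}(y)$; $\ L':=P_{u_i}(x)$; $\ R':=P_{v_i}(y)$; $\ L:=P(x)$; $\ R:=P(y)$ |
| $g(x,y)$ | $K:=K(x)\wedge J(y)\wedge(L(x)\leftrightarrow L'(y))\wedge(R(x)\leftrightarrow R'(y))$; $\ G:=\mathit{true}$; $\ L:=L(y)$; $\ R:=R(y)$; $\ X_j:=X_j(x)$ |
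| $d(x)$ | $K:=K(x)\wedge G(x)\wedge(L(x)\leftrightarrow R(x))$; $\ L:=P(z)$; $\ R:=P(z)$; $\ X_j:=X_j(x)\oplus C_j(x)$ |

Here $\oplus$ is exclusive or. All these sentences get weight $\mathrm N1$, and we call their clause form $S$. The clause $c=\neg K(x)\vee\neg X_\ell(x)$ gets weight $\Pi1$. The size is at most $m+\kappa'\ell$, where $m\ge3$ is computable from the instance and $\kappa'$ is an absolute constant. Choose $\ell=m$.

Every assignment of truth values to the ground atoms $P(t)$ extends to exactly one Herbrand model of $S$. For $w=\sigma_1\cdots\sigma_k$, write $w(t)$ for $\sigma_1(\cdots\sigma_k(t))$. Then $H_w$ holds exactly of the terms $w(t)$, and $P_w(w(t))$ is equivalent to $P(t)$.

We define *histories* $h$, each with a left term $\lambda(h)$, a right term $\rho(h)$, and a set of *tests*, which are pairs of terms.

- The constant $e$ is a history without tests, and $\lambda(e)=\rho(e)=e$.
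- If $h$ is a history and $s,t$ are ground terms, then $g(h,p_i(u_i(s),v_i(t)))$ is a history with left term $u_i(s)$ and right term $v_i(t)$. It adds the tests $(\lambda(h),s)$ and $(\rho(h),t)$ to those of $h$.
- If $h$ is a history with outermost symbol $g$, then $d(h)$ is a history whose left and right terms are $d(h)$ itself. It adds the test $(\lambda(h),\rho(h))$.

The last step completes a *round*. Induction on terms shows that $K(t)$ holds iff $t$ is a history and $P$ agrees on the two terms of each of its tests. The same induction shows that, on a history $h$, the predicates $L$ and $R$ have the values $P(\lambda(h))$ and $P(\rho(h))$, and the $X_j$ count the completed rounds modulo $2^{\ell+1}$.

Call a test *trivial* if its two terms are identical. Consider a round that starts at $h$ and uses the indices $i_1,\dots,i_k$. If the tests of its $g$-steps are trivial, then its last test compares $u_{i_k}\cdots u_{i_1}(h)$ with $v_{i_k}\cdots v_{i_1}(h)$. Hence a complete round with only trivial tests exists iff the instance has a solution.

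*Case 1: there is a solution.* Let $t$ consist of $2^\ell$ rounds with only trivial tests. Then $S\models K(t)\wedge X_\ell(t)$. As $S$ is satisfiable, $\mu_1(\Phi)=1$.

*Case 2: there is no solution.* Choose the values $P(t)$ independently and uniformly at random. The instance of $c$ at $t$ can be false only if $t$ is a history with at least $2^\ell$ completed rounds. Each of these rounds has a nontrivial test. In a round that starts at $h$, the first nontrivial test involves a term $w(h)$ with $w\in\{a,b\}^*$. Different rounds give different such terms, since $h$ is recovered by stripping the outer symbols $a$ and $b$.

The nontrivial tests of $t$ therefore form a graph with $v\ge2^\ell$ vertices, none of them isolated. It has at most $v/2$ components, so $P$ is constant on every component with probability at most $2^{-v/2}\le2^{-2^{\ell-1}}$. By the union bound, any set of fewer than $2^{2^{\ell-1}}$ instances of $c$ holds in some model of $S$. □

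Together the two lemmas locate the threshold.

**Theorem 3.3** *There is an $\varepsilon>0$ such that the following two sets of monadic knowledge bases, where $n$ denotes the size of $\Phi$, are recursively inseparable:*

$$\{\Phi\mid\mu_1(\Phi)=1\}\qquad\text{and}\qquad\{\Phi\mid 2^{2^{\varepsilon n}}<\mu_1(\Phi)<\infty\}.$$

*That is, no decidable set contains the first and is disjoint from the second. This holds already under the restrictions of Lemma 3.2. If $\varepsilon$ is replaced by $4$, the second set is empty.*

*Proof.* Put $\varepsilon=1/(2\kappa)$. For the knowledge base of Lemma 3.2 we have $\varepsilon n\le\ell/2<\ell-1$. If $\mathcal D$ separated the two sets, the instance of Post's problem would be solvable iff $\Phi\in\mathcal D$ and $\mu_1(\Phi)<\infty$. The latter condition is classical unsatisfiability of a set of monadic sentences, which is decidable [2]. Hence $\mathcal D$ is undecidable. The last claim is Lemma 3.1. □

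**Corollary 3.4** *Refutability is undecidable for monadic knowledge bases, even for those known to have inconsistency degree $\Pi1$. More generally, the condition $\mu_1(\Phi)\le k(n)$ is undecidable for them whenever $1\le k(n)\le2^{2^{\varepsilon n}}$ for all $n$.*

In particular, no strategy for possibilistic resolution both terminates on monadic input and preserves refutability. Nor does it help to let a possibility-valued clause be resolved with its own descendants, as long as it occurs at no more than $2^{2^{\varepsilon n}}$ leaves of the refutation tree. Each leaf accounts for one ground instance, so such a calculus separates the two sets of Theorem 3.3.

### 3.2 Quantifier prefixes

Let $Q$ be a finite string of quantifiers. A *$Q$-knowledge base* is one in which every prefix is a subsequence of $Q$.

**Lemma 3.5** *Refutability is decidable for equality-free clause forms in which all function symbols have arity at most one and every atom contains at most one variable.*

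*Proof.* The ground terms form finitely many complete trees. By Rabin's theorem [15], their monadic second-order theory is decidable.

For an atom $E$ of $S\cup\{c\}$, let $E[t]$ be the result of substituting $t$ for its variable, if it has one. Represent a Herbrand interpretation by the sets $Y_E=\{t\mid E[t]\text{ is true}\}$. A family of sets arises in this way iff $s\in Y_E\leftrightarrow t\in Y_{E'}$ holds whenever $E[s]$ and $E'[t]$ are the same atom. This condition is expressed by a formula $\mathit{Coh}$, since identity of two atoms with the same predicate is a conjunction of term equations.

Translate $S$ into a universal formula $S^*$, and $c$ into an open formula $c^*(\bar x)$, by replacing each atom $E$ with variable $x$ by $x\in Y_E$. For a ground atom use any constant in place of $x$. Then $\mu(S,c)\le1$ iff

$$\exists\bar x\,\forall\bar Y\,\bigl(\mathit{Coh}\wedge S^*\rightarrow\neg c^*(\bar x)\bigr)$$

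is true. Taking $c$ empty decides the satisfiability of $\Phi^0$. Now apply Proposition 2.1. □

**Theorem 3.6** *For formulas without equality and function symbols:*

1. *Refutability of $Q$-knowledge bases is decidable iff $Q$ has the form $\exists^*\forall^*$ or $\exists^*\forall\exists^*$.*
2. *Refutability of monadic $Q$-knowledge bases is decidable iff $\forall\forall\exists$ is not a subsequence of $Q$.*

*Proof.* For $\exists^*\forall^*$ there are finitely many ground terms, so the multiplicity is computable. Lemma 3.5 covers $\exists^*\forall\exists^*$. It also covers monadic formulas without the subsequence $\forall\forall\exists$, whose Skolem functions have arity at most one.

If $Q$ contains $\forall\forall\exists$, Lemma 3.2 gives undecidability in both parts. Finally, a string of neither form in part 1 has a $\forall$ before an $\exists$, and also a second $\forall$. It therefore contains $\forall\forall\exists$ or $\forall\exists\forall$. For $\forall\exists\forall$, classical satisfiability is undecidable by the theorem of Kahr, Moore, and Wang [2], so weight $\mathrm N1$ alone suffices. □

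Thus Gödel's class $\exists^*\forall\forall\exists^*$, which is classically decidable without equality, is lost. The prefixes that remain are exactly those that are classically decidable *with* equality [2].

## 4 Terminological Logics

### 4.1 Normal form

We use $\mathcal{ALCN}$ as in [8], with the unique name assumption. In $\mathcal{ALCIN}$ a role may also be an inverse $R^{-1}$, where $R^{-1}(x,y)$ stands for $R(y,x)$.

Let $L$ range over primitive concepts and their negations, and let $K$ be a possibly empty conjunction of these. Throughout this section knowledge bases are in *normal form*. They consist of weighted assertions $L(a)$ and $R(a,b)$ and weighted axioms $K\to D$, with $D$ as in the following table and numbers written in unary. The clauses of $K\to D$ are those listed, each extended by the literals of $\neg K(x)$.

| $D$ | clauses |
|---|---|
| $\bot$ | the empty clause |
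| $\exists R.L$ | $R(x,f(x))$; $\ L(f(x))$ |
| $\forall R.L$ | $\neg R(x,y)\vee L(y)$ |
| $(\ge m\ R)$ | $R(x,f_i(x))$ for $1\le i\le m$; $\ f_i(x)\ne f_j(x)$ for $i<j$ |
| $(\le m\ R)$ | $\bigvee_{i=1}^{m+1}\neg R(x,y_i)\vee\bigvee_{i<j}y_i=y_j$ |

We call these *TBox clauses*. The inequalities between distinct names get weight $\mathrm N1$. Arbitrary axioms are brought into normal form by naming subconcepts with definitions of weight $\mathrm N1$. In constructions we freely use Boolean concepts, since naming them costs linear space and introduces no function symbols.

In a TBox clause, every variable $y$ other than $x$ occurs in a literal $\neg R(x,y)$. Every role atom has $x$ as its first argument, and $x$ is never a side of an equation. This has the following consequence.

**Locality.** *Let $u$ be an element of a structure $M'$, and let $U(u)$ contain all role successors of $u$ and all values $f(u)$. Let $v$ be an element of a structure $M$ with the same type as $u$. Let $h:U(u)\to M$ be injective and type-preserving, with $h(f(u))=f(v)$, and with $R(u,u')$ iff $R(v,h(u'))$. If a TBox clause is false in $M'$ under $x\mapsto u$, $y_i\mapsto u_i$, then all $u_i$ lie in $U(u)$, and the clause is false in $M$ under $x\mapsto v$, $y_i\mapsto h(u_i)$.*

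### 4.2 A decision procedure for $\mathcal{ALCN}$

Fix $S=\Phi^{1-\beta}$ for a clause form $\Phi$ without inverse roles. In a *forest*, the elements form trees whose roots are the names. Elements other than names are *anonymous*. Let $U(u)$ consist of the children of $u$, together with all names if $u$ is a name. We require that $U(u)$ contains all role successors of $u$ and all values $f(u)$, and that every child of $u$ is such a value.

**Lemma 4.1** *If $S$ is satisfiable together with a ground instance of a TBox clause, then both hold in some forest.*

*Proof.* Let $M$ be a model. We build a forest $M'$ and a map $h:M'\to M$, starting with the names and their values. Give each element $u$ one child for each element of the form $f(h(u))$, and let $h$ map the child to that element. If $u$ is a name, omit the elements that are values of names.

Then $h$ is injective on $U(u)$. Let $f(u)$ be the member of $U(u)$ that is mapped to $f(h(u))$. Give $u$ the type of $h(u)$, and let $R(u,u')$ hold iff $u'\in U(u)$ and $R(h(u),h(u'))$. The assertions remain true, and $h$ commutes with the evaluation of ground terms. Locality gives the claim. □

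Because of equality, different terms may denote the same element, so Lemma 3.5 does not apply. However, once two terms have separated in the anonymous part of a forest, applying one function symbol to each cannot reunite them. A finite automaton can therefore follow them.

**Theorem 4.2** *Refutability is EXPSPACE-complete for $\mathcal{ALCN}$ knowledge bases in normal form. Hardness holds without number restrictions.*

*Proof. Upper bound.* A *star* describes an anonymous element, its *center*, together with its children. It records their types and the edges and function values leaving the center. A *base* describes the names and their children in the same way. Both have polynomial size.

A star is *legal* if the TBox clauses of $S$ hold with $x$ at the center. A base is legal if they hold with $x$ at each name and the assertions of $S$ hold. A forest satisfies $S$ iff its base and all its stars are legal.

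The *good* stars form the largest set of legal stars in which every child has the type of some center. A base is good if it is legal and each of its children has the type of the center of a good star. These sets are computed in exponential time by elimination. The base and stars of a forest model are good, and every partial assembly of a good base and good stars extends to a forest model. In particular, $S$ is satisfiable iff there is a good base. This deals with $\Phi^0$ and with possibility-valued assertions.

It remains to decide $\mu(S,c)\le1$ for a TBox clause $c$. A *pattern* $c'$ of $c$ is obtained by renaming $x$ to $x_0$ and replacing each other variable either by a name or by a term $g_i(x_i)$ with a new variable $x_i$. The ground instances of $c$ are those of its patterns. Fix a pattern with variables $x_0,\dots,x_m$.

We encode a tuple $(s_0,\dots,s_m)$ of ground terms as a word. The first letter lists their innermost names. Each further letter gives, for every $i$, either a blank or the next function symbol of $s_i$, read from the inside out. In each component all blanks precede all function symbols. In a forest, reading this word moves a tuple of elements from the names to the values of the $s_i$.

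Call a tuple of elements *close* if its entries are all names or all equal. We need two facts.

1. *A tuple that is not close never becomes close.* It has an anonymous entry $u$ and an entry $u'\neq u$. The component of $u$ has no blanks left, so $u$ moves to one of its children. The entry $u'$ stays at a name or moves into $U(u')$, which contains no child of $u$.
2. *The clause $c'$ is true at every tuple $(u_0,\dots,u_m)$ that is not close.* If $c'$ is false, then $R(u_0,g_i(u_i))$ holds for all $i\ge1$. Hence $U(u_0)$ meets $U(u_i)$, so that $u_i=u_0$ or both are names. The tuple is then close.

Define a nondeterministic automaton whose states are an accepting sink and the pairs consisting of a good base and either a tuple of names or a good star. A star represents the tuple whose entries all equal its center. On the first letter the automaton guesses a good base. It evaluates each further letter in the current base or star.

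- If the results are all names, it records them.
- If they are all the same child, it guesses a good star whose center has the type of that child.
- Otherwise it enters the sink.

A state other than the sink determines all atoms of $c'$, and it is accepting iff $c'$ is true.

Every forest model yields a run. Conversely, the stars guessed in a run belong to distinct elements of one branch, so the run extends to a forest model. By the two facts and Lemma 4.1, the code of a tuple is accepted iff the corresponding instance of $c'$ is satisfiable with $S$.

The automaton has exponentially many states. We guess a pattern, guess a code letter by letter, maintain the set of reachable states, and succeed if it contains no accepting state. This takes exponential space, and Savitch's theorem removes the nondeterminism.

*Lower bound.* The following problem is EXPSPACE-complete [6]. Given tiles with horizontal and vertical compatibility relations, two tiles $t_0,t_1$, and $k$ in unary, is there a tiling of a rectangle with $2^k$ columns whose first tile is $t_0$ and whose last tile is $t_1$?

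Consider a deterministic checker that reads the tiles row by row. It stores a fixed column number $j$, the current column, the previous tile, the last tile read in column $j$, and an error flag. It sets the flag if the first tile is not $t_0$, if a horizontal constraint fails, or if a vertical constraint fails in column $j$.

Take a primitive concept $Y$ for each memory bit. Its value after reading tile $t$ is given by a Boolean concept $\delta_{t,Y}$ of polynomial size. Let the concept $I$ describe the initial memory, leaving $j$ arbitrary. Let $F$ say that the flag is not set, a row has just been completed, and the previous tile is $t_1$. With a further primitive concept $A$, give weight $\mathrm N1$ to

$$I(a),\qquad\top\to\exists R_t.A,\qquad\delta_{t,Y}\to\forall R_t.Y,\qquad\neg\delta_{t,Y}\to\forall R_t.\neg Y,$$

and give weight $\Pi1$ to $F\to\bot$.

Ground terms correspond to sequences of tiles. In every model, a term carries the memory reached by reading its sequence from the memory at $a$. Each value of $j$ gives a model on the tree of terms. Hence $F$ is entailed of a term iff its sequence passes the check for every $j$, that is, iff it is a tiling. Proposition 2.1 completes the proof. □

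By contrast, possibilistic entailment is in EXPTIME for both $\mathcal{ALCN}$ and $\mathcal{ALCIN}$. This follows from [8] and the EXPTIME bound for classical reasoning in these logics [16].

### 4.3 Inverse roles

With inverse roles the threshold of Section 3 reappears. Again we prove the upper bound first.

**Lemma 4.3** *If $\Phi$ is an $\mathcal{ALCIN}$ knowledge base in normal form of size $n$ and $\mu_\alpha(\Phi)$ is finite, then $\mu_\alpha(\Phi)\le2^{2^{O(n)}}$.*

*Proof.* A ground clause has only one instance, so let $c$ be a TBox clause, and let $S=\Phi^{1-\beta}$ be in clause form. The *pair type* of two elements $(u,v)$ consists of their types and the set of roles, including inverses, that lead from $u$ to $v$. There are at most $r=2^{4n}$ pair types. Let $M$ satisfy $S$ and all instances of $c$ by terms of depth at most $r+1$. There are at most $(n+1)^{n(r+2)}=2^{2^{O(n)}}$ such instances. We construct a model of $S\cup\{c\}$.

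Build a set $T$ of pairs of elements of $M$, starting from the empty set. As long as a pair $(a,f(a))$ with $a$ a name, or a pair $(v,f(v))$ with $(u,v)\in T$, has a pair type not yet represented in $T$, add it. At most $r$ pairs are added, so all their components are values of terms of depth at most $r$.

Start the new model with the names, keeping their types and mutual edges. Give a name $a$ one child for each unnamed element $f(a)$, labelled by the member of $T$ with the pair type of $(a,f(a))$. Give a node labelled $(u,v)$ one child for each element $f(v)\ne u$, labelled by the member of $T$ with the pair type of $(v,f(v))$.

A node labelled $(u,v)$ gets the type of $v$ and is related to its parent as $v$ is to $u$. At this node, $f$ points to the parent if $f(v)=u$, and otherwise to the child made for $f(v)$. At a name, $f$ points to the corresponding name or child.

Locality applies at a node labelled $(u,v)$: compare the node with $v$, its parent with $u$, and each child with the element for which it was made. It applies at a name in the same way, with every name mapped to its value. All the elements of $M$ involved are values of terms of depth at most $r+1$. Hence the new structure satisfies $S$ and $c$. □

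For the lower bound we use the classical splitting of a Turing machine into a finite control and two stacks. A term lists instructions, and the model chooses which of the three parts to check. Number restrictions on a role and its inverse make the Skolem functions act as pop operations.

**Lemma 4.4** *There is a constant $\kappa$ with the following property. From a Turing machine one can compute a number $\ell\ge3$ and an $\mathcal{ALCIN}$ knowledge base $\Phi$ in normal form, of size at most $\kappa\ell$, such that*

- *$\mu_1(\Phi)=1$ if the machine halts on the blank tape, and*
- *$\mu_1(\Phi)\ge2^{2^{\ell-1}}$ otherwise.*

*All number restrictions have the form $(\le1\ R)$. One axiom $A\to\bot$ has weight $\Pi1$, and all other formulas have weight $\mathrm N1$.*

*Proof.* We place the head between two cells of a two-way infinite tape. An instruction $\gamma$ has a source state, a target state, a direction $D\in\{+,-\}$, a symbol read, and a symbol written. It reads the adjacent cell on side $D$, overwrites it, and crosses it. Such machines simulate ordinary ones. We assume that the initial state is not the halting state.

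There are two roles, $R$ and $E$. Put $R_+=R$ and $R_-=R^{-1}$. The concept $O$ marks the start of a round, $M_0,M_+,M_-$ are *modes*, and $Z$ marks an empty stack. The following have weight $\mathrm N1$.

1. The assertions $O(a)$ and $\neg X_j(a)$ for $0\le j\le\ell$, and the axioms
$$O\to Z\sqcap(M_0\sqcup M_+\sqcup M_-),\qquad G\to\exists E.O,\qquad G_\gamma\to\exists R_D.B_\gamma,$$
where $D$ is the direction of $\gamma$. Call the Skolem functions $d$ and $f_\gamma$, respectively.

2. The axioms $Y\to\forall R_D.Y$ for both directions $D$, where $Y$ is a mode, an $X_j$, or a $\neg X_j$. Moreover, with carry bits $C_j$ defined as in Lemma 3.2,
$$X_j\oplus C_j\to\forall E.X_j,\qquad\neg(X_j\oplus C_j)\to\forall E.\neg X_j.$$

3. For the finite control:
   - $M_0\sqcap O\to G_\gamma$ if the source of $\gamma$ is the initial state;
   - $M_0\sqcap B_\gamma\to G_{\gamma'}$ if the target of $\gamma$ is the source of $\gamma'$;
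   - $M_0\sqcap B_\gamma\to G$ if the target of $\gamma$ is the halting state.

4. For the half of the tape on side $D$:
   - $M_D\to G$, $\ M_D\to(\le1\ R_D)$, and $M_D\sqcap Z\to\forall R_D.Z$;
   - $M_D\to G_\gamma$ if $\gamma$ has direction $-D$;
   - $M_D\sqcap Z\to G_\gamma$ if $\gamma$ has direction $D$ and reads a blank;
   - $M_D\sqcap B_\gamma\to G_{\gamma'}$ if $\gamma$ has direction $-D$, $\gamma'$ has direction $D$, and $\gamma'$ reads what $\gamma$ writes.

Let $S$ be their clause form. The axiom $X_\ell\to\bot$ gets weight $\Pi1$. The counter takes $O(\ell)$ symbols independently of the machine, so $\ell$ can be chosen as in Lemma 3.2.

We first describe a family of models of $S$, assembled from three kinds of *layers*. Write $\Lambda$ for the empty word.

- A layer of mode $0$ consists of all words $w$ of instructions and has origin $\Lambda$. If $\gamma$ has direction $D$, then $f_\gamma(w)=w\gamma$ is an $R_D$-successor of $w$. The concept $B_\gamma$ holds of the words ending in $\gamma$, and $Z$ holds of the origin.
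- A layer of mode $D$ consists of the pairs $(i,w)$, where $i\ge0$ and $w$ is a word of instructions of direction $-D$. Its origin is $(0,\Lambda)$. The only $R_D$-successor of $(i,w\gamma)$ is $(i,w)$, and that of $(i,\Lambda)$ is $(i+1,\Lambda)$. The concept $Z$ holds of the pairs $(i,\Lambda)$. For $\gamma$ of direction $-D$, we put $f_\gamma(i,w)=(i,w\gamma)$, and $B_\gamma$ holds of the pairs whose word ends in $\gamma$. For $\gamma$ of direction $D$, the function $f_\gamma$ gives the $R_D$-successor, and $B_\gamma$ holds throughout the layer.

In each layer, $O$ holds only of the origin, and every element has exactly the mode of the layer. The concepts $G$ and $G_\gamma$ hold exactly where groups 3 and 4 require them.

For any sequence of modes $m_0,m_1,\dots$, take disjoint layers of these modes. Give layer $j$ the counter value $j$ modulo $2^{\ell+1}$, and let $a$ be the origin of layer $0$. Connect each element of $G$ by $E$ to the origin of the next layer, and let $d$ map it there. Finally add a *sink*, which has no edges, is fixed by all functions, and satisfies none of $O,Z,G,G_\gamma,B_\gamma,X_j$ and no mode. Let $d$ point to the sink wherever $G$ fails, and redirect $f_\gamma$ to the sink wherever $G_\gamma$ fails. Inspection of groups 1–4 shows that the result is a model of $S$.

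*Case 1: the machine halts,* by the instructions $\gamma_1,\dots,\gamma_k$. In an arbitrary model of $S$, let $u_0\in O$ and $u_i=f_{\gamma_i}(u_{i-1})$. We claim that $u_{i-1}\in G_{\gamma_i}$ for all $i$ and that $u_k\in G$.

If $u_0\in M_0$, this follows by induction from groups 1–3. Otherwise $u_0\in M_D$ for some $D$, and we maintain the following invariant.

> After $i$ steps there is an $R_D$-path $u_i=v_0,\dots,v_p$ inside $M_D$ with $v_p\in Z$. For $j<p$, the element $v_j$ lies in $B_\gamma$ for some instruction $\gamma$ of direction $-D$ that writes the current content of the $(j+1)$-th cell on side $D$. All further cells on that side are blank.

Initially $p=0$. Let $\gamma$ be the next instruction. If $\gamma$ has direction $-D$, then $u_i\in G_\gamma$, and $u_{i+1}$ extends the path at its front. If $\gamma$ has direction $D$, then it reads the first cell on side $D$, so $u_i\in G_\gamma$ by group 4. Thus $u_{i+1}$ is an $R_D$-successor of $u_i$. If $p>0$, it equals $v_1$ by the number restriction. If $p=0$, it lies in $Z$. In either case the invariant is preserved. Since $M_D\to G$, the claim follows.

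Consequently $d(u_k)\in O$, and its counter exceeds that of $u_0$ by one, modulo $2^{\ell+1}$. Repeating this round $2^\ell$ times from $a$ gives a single term $t$ with $S\models X_\ell(t)$. Hence $\mu_1(\Phi)=1$.

*Case 2: the machine does not halt.* Read a ground term from the inside out, and divide it into rounds, each a block of symbols $f_\gamma$ followed by $d$. Evaluate one round from the origin of a layer.

If the round avoids the sink in mode $0$, its instructions form a chain of states from the initial to the halting state. In mode $D$, the word $w$ records what the instructions have written on side $D$ of the head, with the nearest cell last. So if the round avoids the sink in mode $D$, all its instructions of direction $D$ read the correct symbol. A round avoiding the sink in all three modes would therefore be a halting computation. Hence every round leads to the sink in at least one mode.

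Choose the modes $m_j$ independently and uniformly at random. For $X_\ell(t)$ to hold, $t$ must have at least $2^\ell$ rounds, and each must avoid the sink in its own layer. This has probability at most $(2/3)^{2^\ell}\le2^{-2^{\ell-1}}$. The union bound gives $\mu_1(\Phi)\ge2^{2^{\ell-1}}$. □

**Theorem 4.5** *There are constants $\varepsilon,C>0$ such that the following holds for $\mathcal{ALCIN}$ knowledge bases $\Phi$ in normal form, where $n$ denotes the size of $\Phi$.*

1. *Those with $\mu_1(\Phi)=1$ are recursively inseparable from those with $2^{2^{\varepsilon n}}<\mu_1(\Phi)<\infty$. In particular, refutability is undecidable.*
2. *If $\mu_\alpha(\Phi)$ is finite, then $\mu_\alpha(\Phi)\le2^{2^{Cn}}$.*

*Proof.* For part 1, repeat the proof of Theorem 3.3, using Lemma 4.4 and the decidability of classical satisfiability in $\mathcal{ALCIN}$ [16]. Part 2 is Lemma 4.3. □

## 5 Conclusion

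Decidability passes from classical to possibilistic entailment, but it does not pass to refutability by possibilistic resolution. For $\mathcal{ALCN}$ in normal form, the logic that motivated [8], refutability can still be decided, at the price of exponential space. For monadic logic, or after adding inverse roles, the non-termination criticized in [8] cannot be removed by any strategy that preserves refutability. It persists under every bound of at most $2^{2^{\varepsilon n}}$ on the number of instances.

These results do not exclude a terminating calculus that allows unrestricted reuse. For example, in the spirit of the "coloring" suggested in [11], one may replace each $(q,\Pi\beta)$ by $(A,\Pi\beta)$ and $(A\to q,\mathrm N1)$, with a new propositional atom $A$. By Hollunder's theorem this preserves the inconsistency degree. All possibility-valued clauses are then ground, so resolution is complete by Proposition 2.1, and refutability is decided by the tests of [8]. Theorems 3.3 and 4.5 show that, measured by the number of instances, a terminating extension of the calculus has to go almost this far.

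We have not determined the best constants in the two thresholds. It would also be interesting to know whether refutability is decidable for the equality-free two-variable and guarded fragments, which Theorem 3.6 does not cover.
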